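# Braess's Paradox with Joint Decoding: The Benefit of Improving Further

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinitz and Parter showed that better wireless technology can lead to worse equilibria. Their one super-constant example involves interference cancellation: when receivers cancel signals one at a time, adding power control can cost a factor of $\Theta(\log\Delta)$, where $\Delta$ is the longest link length divided by the smallest sender-receiver distance. We ask whether this danger comes from decoding interference, or from not decoding it well enough.

We study the same game, with positive noise and SINR threshold $\beta>1$, when a receiver may decode up to $q$ signals jointly in each step. We show that the worst-case loss from adding power control, and the worst-case price of total anarchy under uniform powers, are both $\Theta(1+(\log\Delta)/q)$. The upper bounds hold in every metric space, so with unrestricted joint decoding both quantities are constant. Under power control, in the plane with path-loss exponent $\alpha>2$, the worst-case price of total anarchy is $\Theta(D/\min\{q,D\}^{1-2/\alpha})$, where $D=\log(2\Delta P_{\max})$ and powers range from $1$ to $P_{\max}$. As the receivers improve it falls from $\Theta(D)$ to $\Theta(D^{2/\alpha})$, and no further.

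## 1 Introduction

The capacity of a wireless network is the largest number of links that can succeed together. When links decide for themselves whether to transmit, what matters is how much of this capacity survives at equilibrium. For plain receivers and uniform powers in the SINR model, Ásgeirsson and Mitra [2] proved that no-regret play keeps a constant fraction of it. Dinitz and Parter [9] found that interference cancellation (IC) destroys this guarantee. With IC the equilibria can be a factor of $\log\Delta$ from the optimum. Adding power control (PC) can then make them worse by a factor of $\log\Delta$, a wireless form of Braess's paradox.

One might conclude that more capable receivers make selfish networks more fragile. But IC is only an intermediate technology. The best receiver for the same codes decodes several signals *jointly* [4]. This can raise the capacity much further, and so gives the equilibria a harder benchmark to meet. We show that they nevertheless come closer to meeting it in the worst case, and we determine how much joint decoding this takes.

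### 1.1 Our Results

We use *successive group decoders*. In each stage a receiver jointly decodes a group of at most $q$ signals and subtracts them. The case $q=1$ is IC, and $q=\infty$ is the optimal receiver for Gaussian point-to-point codes. The game is that of [9], and the value of a behavior is its average number of successful links. Throughout, the noise is positive, $\beta>1$, and hidden constants depend only on $\alpha$ and $\beta$. In the lower bounds the noise level is part of the construction.

Our first result gives the size of the paradox for every group size.

**Theorem 1.** *For every finite $q$ there are planar networks, with arbitrarily large $\Delta$, in which some pure Nash equilibrium with power control is worse by a factor of $\Omega(1+(\log\Delta)/q)$ than every no-regret behavior without it. Conversely, for every $q\le\infty$, every $\alpha>0$ and every network in a metric space, the worst no-regret behavior with power control is within a factor of $O(1+(\log\Delta)/q)$ of the best one without it.*

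So groups of size $\log\Delta$ suffice to make the paradox constant, and groups of size $o(\log\Delta)$ do not. A factor of $2$ remains possible for every $q$. The upper bound comes from a comparison with the optimum itself.

**Theorem 2.** *In every metric space and for every $\alpha>0$, every no-regret behavior with group size $q$, with or without power control, is within a factor of $O(1+(\log\Delta)/q)$ of the optimal uniform-power capacity for group size $q$. This is tight, already in the plane.*

For $q=\infty$, no-regret learning is therefore a distributed constant-factor approximation for uniform-power capacity with optimal receivers.

We then let the optimum use power control too. Write $D=\log(2\Delta P_{\max})$. With IC the price of total anarchy is $\Theta(D)$ [9]. With joint decoding it becomes a smaller power of $D$, determined by the path-loss exponent.

**Theorem 3.** *In the plane with $\alpha>2$, the worst-case price of total anarchy with power control and group size $q$ is*
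$$\Theta\!\left(\frac{D}{\min\{q,D\}^{1-2/\alpha}}\right).$$
*In particular it is $\Theta(D^{2/\alpha})$ for all $q\ge D$, including $q=\infty$.*

In the same setting, we deduce that power control improves the capacity of optimal receivers by a factor of $\Theta(D^{2/\alpha})$ in the worst case.

The main obstacle is that a *weaker* interferer can do more harm than a stronger one, since it may no longer be decodable. Thus success is not described by a sum of affectances. We work instead with a monotone sufficient condition, in which a link may ignore $h<q$ interferers at the cost of a factor $(1+\beta)^h$ in its threshold. An individual link of an optimal solution may have no room to pay this cost. The heart of Theorem 2 is that at least half of them do.

### 1.2 Related Work

The capacity game is due to Andrews and Dinitz [1], and its no-regret analysis to Dinitz [8] and to Ásgeirsson and Mitra [2]. Dams, Hoefer and Kesselheim [7] extended the analysis to jamming and to weighted conflict graphs, in which success is still an additive condition. The closest work to ours is that of Dinitz and Parter [9], whose logarithmic bounds for IC correspond to $q=1$ in our theorems. Hsu and Su [12] found Braess-like effects in random access games, and Berry and Tse [5] studied equilibria of the two-user interference channel with unrestricted coding.

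For plain receivers, Avin, Lotker and Pignolet [3] showed that power control can raise the capacity by a logarithmic factor. Kesselheim [13] gave a centralized constant-factor approximation with power control, and Halldórsson et al. [11] determined how well length-based powers can do.

Group decoders of bounded size are established in communication theory; see Prasad and Wang [15] and Gong, Tajer and Wang [10]. Motahari and Khandani [14] studied which interferers a receiver should decode, and Baccelli, El Gamal and Tse [4] identified the optimal receiver for Gaussian point-to-point codes. Both [4] and Blomer and Jindal [6] compare joint decoding with IC in *random* networks. We know of no earlier bounds on the equilibria of the capacity game for any $q>1$.

## 2 Preliminaries

### 2.1 The Communication Model

A network is a set $L$ of $n$ links in a metric space. Link $j$ has sender $s_j$ and receiver $r_j$, and $d_{v,j}=d(s_v,r_j)$. As in [9], we normalize so that $\min_{v,j}d_{v,j}=1$, and we let $\Delta=\max_j d_{j,j}$. Logarithms are to base $2$.

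An active link $v$ uses power $P_v=P_{\max}$ under *uniform powers*, and any integer $P_v\in[1,P_{\max}]$ under *power control*. Its signal at $r_j$ is $P_{v,j}=P_v/d_{v,j}^\alpha$. We write $\Pi_j(T)=\sum_{v\in T}P_{v,j}$. The noise is $\eta>0$, the threshold is $\beta>1$, and $b=1+\beta$.

Fix $q\in\{1,2,\dots,\infty\}$. Each receiver $r_j$ works in stages. Let $U$ be the set of active links that it has not yet decoded. In one stage it may decode a nonempty group $G\subseteq U$ with $|G|\le q$ if
$$\Pi_j(T)\ \ge\ (b^{|T|}-1)\bigl(\eta+\Pi_j(U\setminus G)\bigr)\qquad\text{for every }T\subseteq G. \tag{1}$$
We call $\eta+\Pi_j(U\setminus G)$ the *floor* of the stage. Link $j$ *succeeds* if some sequence of stages decodes $j$.

Condition (1) is the capacity condition of the Gaussian multiple access channel at rate $\log b$ per link. A plain receiver uses the single group $\{j\}$. For $q=1$ we obtain IC, with equal signals obstructing each other as in the examples of [9]. For $q=\infty$, Lemma 1(a) below shows that one stage is enough, which gives the decoding region of [4, Theorem 1].

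A set with given powers is *feasible* if all its links succeed when exactly that set is active. Deleting a link from $U$ and $G$ preserves (1). Hence subsets of feasible sets are feasible, and their receivers need not decode any additional signals.

**Lemma 1.** *Suppose that $j$ succeeds when $A$ is active. Let $S_j$ be the set of links decoded up to and including the stage that decodes $j$. Let $k_j=|S_j|$ and $I_j=\eta+\Pi_j(A\setminus S_j)$.*

*(a) Every $T\subseteq S_j$ has $\Pi_j(T)\ge(b^{|T|}-1)I_j$. Hence any $t\ge1$ links of $S_j$ include a link $v$ with $P_{v,j}\ge\beta b^{(t-1)/2}I_j$.*

*(b) $S_j=\{v\in A:P_{v,j}\ge I_j\}$.*

*(c) If the powers in $A$ differ by a factor of at most $\kappa$, then $k_j\le q+1+2\log(\kappa\Delta^\alpha)$.*

*Proof.* Let the groups be $G_1,\dots,G_m$, and put $W_i=I_j+\Pi_j(T\cap(G_{i+1}\cup\dots\cup G_m))$. The floor of stage $i$ is at least $W_i$, so (1) gives $W_{i-1}\ge b^{|T\cap G_i|}W_i$. Multiplying these inequalities proves the first claim of (a). The second follows from the AM-GM inequality:
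$$\frac{b^t-1}{t}=\beta\,\frac{1+b+\dots+b^{t-1}}{t}\ \ge\ \beta b^{(t-1)/2}.$$
For (b), decoded signals are at least $\beta I_j$, and the others are less than $I_j$ because $\eta>0$.

For (c), suppose that $t\ge1$ links are decoded before the last stage. The floor of stage $m-1$ is at least $P_{j,j}$. By the argument for (a), one of these links has signal at least $2^{(t-1)/2}P_{j,j}$. But no signal at $r_j$ exceeds $\kappa\Delta^\alpha P_{j,j}$. ∎

We next define the sufficient condition. For a set $X\subseteq L$, a receiver $y$ and an integer $h\ge0$, let
$$J_h(y)=\frac{\eta}{P_{\max}}+\min_{H\subseteq X,\ |H|\le h}\ \sum_{v\in X\setminus H}d(s_v,y)^{-\alpha}.$$
We say that $X$ *blocks* the pair $(y,\rho)$ if $\beta b^hJ_h(y)>\rho^{-\alpha}$ for every integer $0\le h<q$. In that case it also blocks $(y,\rho')$ for all $\rho'\ge\rho$. We say that $X$ blocks link $j$ if it blocks $(r_j,d_{j,j})$.

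The next lemma is essentially contained in [4, 14]. We include a short proof.

**Lemma 2.** *Suppose that the active set is $X$, with arbitrary powers, and that $X$ does not block $j$. Then $j$ succeeds if it switches to power $P_{\max}$.*

*Proof.* After the switch, there is a set $H\subseteq X\setminus\{j\}$ with $|H|<q$ and $P_{j,j}\ge\beta b^{|H|}N$, where $N=\eta+\Pi_j(X\setminus(H\cup\{j\}))$. Choose $H'\subseteq H$ to minimize $(N+\Pi_j(H'))/b^{|H'|}$. We check (1) for the group $(H\setminus H')\cup\{j\}$, whose floor is $F=N+\Pi_j(H')$.

By minimality, $F\le b^{|H'|}N$, and $F+\Pi_j(T)\ge b^{|T|}F$ for every $T\subseteq H\setminus H'$. The latter is (1) for $T$. Also $P_{j,j}\ge\beta b^{|T|+|H'|}N\ge\beta b^{|T|}F$. Adding the two bounds gives (1) for $T\cup\{j\}$. ∎

### 2.2 Basic Game Theory

Each link either stays silent or chooses an allowed power. Its utility is $1$ for a success, $-1$ for a failed attempt, and $0$ for silence. A profile is a *pure Nash equilibrium* if no link gains by deviating. A finite sequence of profiles is an *$\epsilon$-regret history* if no link could raise its average utility by more than $\epsilon$ by playing one fixed strategy throughout. Its *value* is the average number of successes per round.

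**Notation.** Let $\mathcal N^q_{\min}(L)$ and $\mathcal N^q_{\max}(L)$ be the limits, as $\epsilon\to0$, of the infimum and supremum of the values of $\epsilon$-regret histories under uniform powers. These are the values of the worst and best *no-regret behavior*, and every Nash equilibrium has value between them. Let $OPT^q(L)$ be the maximum size of a feasible set under uniform powers. The superscript $q,PC$ denotes the same quantities with power control. The *price of total anarchy* of a setting is $OPT/\mathcal N_{\min}$.

The following lemma adapts the regret argument of [8, 2]. It reduces our upper bounds to geometry.

**Lemma 3.** *Let $A\subseteq L$, and suppose that every $X\subseteq L$ blocks at most $K|X|$ links of $A$. Then every $\epsilon$-regret history, with or without power control, has value at least $|A|/(4K+1)-\epsilon n$.*

*Proof.* Let $x_j$, $p_j$ and $f_j$ be the fractions of rounds in which $j$ succeeds, transmits, and is blocked by the active set, respectively. The value is $V=\sum_jx_j$, and the average utility of $j$ is $2x_j-p_j\le x_j$.

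Comparing with silence gives $\sum_jp_j\le2V+\epsilon n$. Comparing with power $P_{\max}$ gives $x_j\ge1-2f_j-\epsilon$, by Lemma 2. By hypothesis $\sum_{j\in A}f_j\le K\sum_jp_j$. Hence $V\ge|A|-2K(2V+\epsilon n)-\epsilon n$, and the lemma follows. ∎

## 3 Joint Decoding

We first show that small groups leave the paradox in place. As in [9], we use an exponential chain of senders whose decoding is stopped by a near tie among stronger signals.

**Theorem 4.** *For all finite $q,m\ge1$ there are planar networks $L$ and $L'$, with $P_{\max}=2$ and $\log\Delta=\Theta(q+m)$, such that:*

*(a) $\mathcal N^q_{\min}(L)=m+q+1$, but with power control $L$ has a pure Nash equilibrium of value $q+1$;*

*(b) $OPT^q(L')\ge m$, but $\mathcal N^q_{\max}(L')=q+1$.*

*Proof.* Let $R=cq^{1+1/\alpha}$ for a large constant $c$, and let $w=2/R^\alpha$. The network $L$ has three kinds of links.

- There are $q$ *guards* of length $1$. Their senders are equally spaced on the left half of the circle of radius $R$ about the origin.
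- There is one *switch* of length $1$, with sender at $((2\beta q)^{-1/\alpha}R,\,0)$.
- There are $m$ *chain* links with receivers at the origin. The $t$-th has its sender at $(R_t,0)$, where $R_t=R\,(b^q(2b)^t)^{1/\alpha}$.

At full power, the signals at the origin are $w$ for a guard, $2\beta qw$ for the switch, and $wb^{-q}(2b)^{-t}$ for chain link $t$. Set $\eta=wb^{-q}(2b)^{-(m+1)}$. We have $\log\Delta=\log R_m=\Theta(q+m)$.

Call the guards and the switch *short*. Their senders are at distance at least $R/q$ from each other, and $\Omega(R_t)$ from chain sender $t$. So the noise plus interference at a short link's receiver is $O(q(q/R)^\alpha)=O(c^{-\alpha})$. For large $c$, short links always succeed at either power, and all sender-receiver distances are at least $1$.

Suppose that all links use full power. At the origin, the chain signals and the noise sum to at most $wb^{-q}$. A receiver there can decode the switch, since $2\beta qw\ge\beta(q+1)w$. It can then decode the guards as one group, since $w\ge(b^q-1)wb^{-q}$. Finally it can decode the chain in order, since each chain signal is at least $2b-1$ times the sum of the later ones and the noise. So under uniform powers every attempt succeeds, and $\mathcal N^q_{\min}(L)=m+q+1$.

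Now let the guards use power $2$ and the switch use power $1$, so that its signal at the origin is $\beta qw$. We claim that no first stage is possible there, whatever the chain links do. Any group omits a short link, so its floor exceeds $w$. By (1) for singletons, it then contains no guard and no chain link. Its floor therefore exceeds $qw$, which excludes the switch as well. So with the chain silent we have a pure Nash equilibrium. This proves (a).

To obtain $L'$, move the switch so that its sender is at $((\beta q)^{-1/\alpha}R,0)$. The chain alone is still feasible, but it now fails whenever all short links transmit at full power. In an $\epsilon$-regret history they all do so in at least a $1-(q+1)\epsilon$ fraction of the rounds. This proves (b). ∎

Even optimal receivers do not remove the paradox altogether.

**Observation 5.** *For every $q\le\infty$ there is a planar network with $\mathcal N^q_{\min}=2$ that has a pure Nash equilibrium of value $1$ under power control.*

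*Proof.* Let $P_{\max}=2$, $r_2=(0,0)$, $s_2=(R,0)$, $s_1=(-b^{-1/\alpha}R,0)$ and $\eta=2/(\beta R^\alpha)$. Let link 1 have length $1$, and take $R$ so large that it always succeeds. At full power the signals of links 1 and 2 at $r_2$ are $\beta b\eta$ and $\beta\eta$, and they can be decoded in that order. If link 1 uses power $1$, the two signals sum to less than $(b^2-1)\eta$, so $r_2$ cannot decode both. It cannot decode link 2 alone either. ∎

We now show that Theorem 4 is as bad as it gets.

**Theorem 6.** *For every network $L$ in a metric space, both $\mathcal N^q_{\min}(L)$ and $\mathcal N^{q,PC}_{\min}(L)$ are at least*
$$\frac{OPT^q(L)}{c\,(1+(\log\Delta)/q)},$$
*where $c$ depends only on $\alpha$.*

The proof has two steps. The first says that, at most receivers of a set $A$, a small set $X$ is no worse than a thinned copy of $A$. It uses the Vitali covering argument familiar from the Hardy–Littlewood maximal inequality.

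**Lemma 4.** *Let $A,X\subseteq L$, and let $K$ be a positive even integer. All but at most $K|X|$ links $j\in A$ have the following property. If $E\subseteq A$ contains every $v\in A$ with $d_{v,j}\le3d_{j,j}$, then for $h=\lfloor2|E|/K\rfloor$,*
$$J_h(r_j)\ \le\ \frac{\eta}{P_{\max}}+\frac{2\cdot3^\alpha}{K}\sum_{v\in A\setminus E}d_{v,j}^{-\alpha}.$$

*Proof.* Let $A(j,\rho)$ and $X(j,\rho)$ count the links of $A$ and of $X$ whose senders lie in the closed ball $B(r_j,\rho)$. Call $j\in A$ *exceptional* if $K\cdot X(j,\rho_j)>A(j,3\rho_j)$ for some $\rho_j\ge d_{j,j}$.

Go through the exceptional links by decreasing $\rho_j$, and select $B(r_j,\rho_j)$ if it is disjoint from the balls already selected. Each exceptional ball meets a selected ball $B(r_i,\rho_i)$ with $\rho_i\ge\rho_j$, and then $s_j\in B(r_i,3\rho_i)$. Summing over the selected balls, the number of exceptional links is at most
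$$\sum_iA(i,3\rho_i)\le K\sum_iX(i,\rho_i)\le K|X|.$$

Now suppose that $j$ is not exceptional. Let $x_1\le x_2\le\cdots$ and $z_1\le z_2\le\cdots$ be the distances from $r_j$ to the senders of $X$ and of $A\setminus E$, respectively. Fix $t$ with $h<t\le|X|$, and let $\rho=\max\{x_t,d_{j,j}\}$. Then $A(j,3\rho)\ge Kt$ and $|E|<Kt/2$, so $z_{Kt/2}$ exists and is at most $3\rho$. Every $z_u$ exceeds $3d_{j,j}$, so $\rho=x_t$. Therefore
$$\sum_{t>h}x_t^{-\alpha}\le3^\alpha\sum_{h<t\le|X|}z_{Kt/2}^{-\alpha}\le\frac{2\cdot3^\alpha}{K}\sum_uz_u^{-\alpha}.\qquad∎$$

The second step shows that half of the links of a feasible set can afford the factor $b^h$. We allow nearly uniform powers, which will be needed in Section 4.

**Lemma 5.** *Let $A$ be feasible with powers in $[P_{\max}/\kappa,P_{\max}]$. Then every $X\subseteq L$ blocks $O((1+(\log\Delta)/q)\,|X|)$ links of $A$, where the constant depends only on $\alpha$ and $\kappa$.*

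*Proof.* Passing to a subset, we may assume that $X$ blocks all of $A$. Take $S_j,k_j,I_j$ from Lemma 1, and let $\sigma_j=(P_{\max}/I_j)^{1/\alpha}$. By Lemma 1(a),
$$\text{any }t\ge1\text{ links of }S_j\text{ include some }v\text{ with }\ \beta b^{(t-1)/2}d_{v,j}^\alpha\le\sigma_j^\alpha. \tag{2}$$
In particular $\beta d_{j,j}^\alpha\le\sigma_j^\alpha$, and all senders of $S_j$ are within $\sigma_j$ of $r_j$. By the definition of $I_j$,
$$\sum_{v\in A\setminus S_j}d_{v,j}^{-\alpha}\le\kappa\Bigl(\sigma_j^{-\alpha}-\frac{\eta}{P_{\max}}\Bigr). \tag{3}$$
So at most $c_0=8^\alpha\kappa$ links of $A\setminus S_j$ have their senders within $8\sigma_j$ of $r_j$.

*Clusters.* Repeatedly choose as a *leader* the remaining link $i$ with the largest $\sigma_i$. Its cluster $C_i$ consists of the remaining links $v$ with $d_{v,i}\le3\sigma_i$, and is then removed. The clusters partition $A$, and $\sigma_j\le\sigma_i$ for all $j\in C_i$.

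The sets $S_i$ of different leaders are disjoint. Indeed, if $v\in S_i\cap S_{i'}$ and $i'$ was chosen first, then $d_{i,i'}\le d_{i,i}+d_{v,i}+d_{v,i'}\le3\sigma_{i'}$, so $i$ would have been removed. Thus the numbers $k_i$ of the leaders sum to at most $|A|$.

*Good links.* Let $c_1=\max\{16,\,32\alpha,\,4(c_0+1)\}$. Call $j\in C_i$ *good* if
$$\beta\,b^{\lfloor k_i/c_1\rfloor}d_{j,j}^\alpha\le\sigma_i^\alpha. \tag{4}$$
We claim that at most $k_i/2$ links of $C_i$ are not good. It will follow that at least $|A|/2$ links are good.

Write $k=k_i$. If $k<c_1$, then all of $C_i$ is good, so assume $k\ge c_1$. Define $\tau$ by $\beta b^{k/8}\tau^\alpha=\sigma_i^\alpha$, and let $Z=\{v\in S_i:d_{v,i}\le\tau\}$. By (2), $|S_i\setminus Z|\le k/4+1$. Hence
$$|C_i\setminus Z|\le k/4+1+c_0\le k/2\qquad\text{and}\qquad|Z|-c_0\ge k/2.$$
It suffices to show that each $j\in C_i\cap Z$ satisfies
$$\beta b^{k/8}d_{j,j}^\alpha\le4^\alpha\sigma_i^\alpha, \tag{5}$$
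because (5) and $4^\alpha\le b^{k/16}$ imply (4).

If $d_{j,j}\le4\tau$, then (5) is immediate. Otherwise every $v\in Z$ has $d(s_v,s_j)\le2\tau<d_{j,j}/2$, and so
$$d_{j,j}/2\le d_{v,j}\le3d_{j,j}/2\le8\sigma_j.$$
Thus at least $|Z|-c_0\ge k/2$ links of $Z$ belong to $S_j$. Applying (2) to them gives $\beta b^{k/4-1/2}(d_{j,j}/2)^\alpha\le\sigma_j^\alpha\le\sigma_i^\alpha$. This implies (5) and proves the claim.

*Good links are exceptional.* Let $K$ be the least even integer greater than
$$\max\Bigl\{2\cdot6^\alpha\kappa,\ \ 2(1+c_0)c_1,\ \ 2(1+c_0)\max_ik_i/q\Bigr\}.$$
By Lemma 1(c), $K=O(1+(\log\Delta)/q)$. Suppose that a good link $j\in C_i$ has the property in Lemma 4.

Let $E=\{v\in A:d_{v,i}\le8\sigma_i\}$. Then $S_i\subseteq E$ and $|E|\le(1+c_0)k_i$. Since $d_{j,j}\le\sigma_i$ and $d(r_i,r_j)\le4\sigma_i$, the set $E$ contains every $v\in A$ with $d_{v,j}\le3d_{j,j}$. Moreover, every $v\in A\setminus E$ has $d_{v,j}\ge d_{v,i}/2$. So for $h=\lfloor2|E|/K\rfloor$, Lemma 4 and (3) give
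$$J_h(r_j)\le\frac{\eta}{P_{\max}}+\frac{2\cdot6^\alpha\kappa}{K}\Bigl(\sigma_i^{-\alpha}-\frac{\eta}{P_{\max}}\Bigr)\le\sigma_i^{-\alpha}.$$
By the choice of $K$, we have $h<q$ and $h\le\lfloor k_i/c_1\rfloor$. Now (4) gives $\beta b^hJ_h(r_j)\le d_{j,j}^{-\alpha}$, which contradicts the assumption that $j$ is blocked.

Hence there are at most $K|X|$ good links, and $|A|\le2K|X|$. ∎

*Proof of Theorem 6.* Apply Lemma 5 with $\kappa=1$ to an optimal set, and then apply Lemma 3. ∎

Since $\mathcal N^q_{\max}\le OPT^q$, Theorems 4 and 6 prove Theorems 1 and 2. Theorem 6 also covers several upgrades made at once.

**Corollary 1.** *Consider a network in a metric space with uniform powers, threshold at least $\beta$, and either plain receivers or group size at most $q$. Upgrade it to threshold $\beta$ and group size $q\ge\log\Delta$, with or without power control. Then every no-regret behavior after the upgrade achieves a constant fraction of the optimal capacity before it.*

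*Proof.* A set that was feasible before the upgrade is still feasible with uniform powers afterwards. ∎

## 4 Power Control with Joint Decoding

We now compare equilibria with an optimum that also uses power control. Throughout this section the network is planar and $\alpha>2$. Recall that $D=\log(2\Delta P_{\max})$.

The lower bound rests on the following effect. A tight cluster of $M$ senders is too large to decode over many distance scales, and at each such scale it drowns out about $M^{2/\alpha}$ links. Geometrically increasing powers, as in the nested examples of [3], let all of those links succeed together when the cluster is silent.

**Theorem 7.** *Let $q\le\infty$, let $m\ge1$ be an integer, and put $Q=\min\{q,m\}$. There is a planar network with $D=\Theta(m)$ that has, under power control, a pure Nash equilibrium of value $O(Q)$ and a feasible set of size at least $mQ^{2/\alpha}$. The latter is feasible even for plain receivers.*

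*Proof.* Let $c\ge4$ be a large constant, $a=\lceil Q^{1/\alpha}\rceil$ and $M=\lceil(4ca)^\alpha\rceil=O(Q)$. There are $M$ *short* links, with senders $(-ci,0)$ and receivers $(-ci,1)$ for $1\le i\le M$.

For $1\le t\le m$, let $\rho_t=8^tM$ and $R_t=ca\rho_t$. Level $t$ consists of $a^2$ *long* links, with receivers $c\rho_t\cdot(a+i,\,i')$ for $1\le i,i'\le a$. Each sender lies $\rho_t$ to the right of its receiver. All endpoints in level $t$ are at distance between $R_t$ and $3R_t$ from the origin. Set $P_{\max}=2^m$ and $\eta=\rho_m^{-\alpha}/(2\beta)$. Then $D=\Theta(m)$.

Activate only the long links, giving level $t$ power $2^t$. Relative to the signal of a link in level $t$, the noise is at most $1/(2\beta)$. The interference from its own level is at most $\sum_{z\in\mathbb Z^2\setminus\{0\}}(c|z|-1)^{-\alpha}=O(c^{-\alpha})$. Any other level $t'$ is at distance at least $R_{\max\{t,t'\}}/2$, and so contributes at most
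$$a^2\,2^{t'-t}\bigl(2\rho_t/R_{\max\{t,t'\}}\bigr)^\alpha\le(2/c)^\alpha\,2^{-|t-t'|}.$$
For large $c$, all $ma^2$ long links therefore succeed with plain receivers.

Now activate only the short links, at full power. For large $c$ they all succeed. Suppose that a link $j$ of level $t$ deviates and succeeds, and let $G$ be its first group. All short senders are at distance between $R_t/2$ and $4R_t$ from $r_j$.

If $G=\{j\}$, then its floor exceeds $MP_{\max}(4R_t)^{-\alpha}\ge P_{\max}\rho_t^{-\alpha}\ge P_{j,j}$, which is impossible. So $G$ contains a short link, whose signal must exceed the floor. The short signals at $r_j$ differ by a factor of at most $8^\alpha$, so fewer than $8^\alpha$ short links lie outside $G$. Thus $q\ge|G|>M/2>Q$, which forces $Q=m$.

As in Lemma 1(a), some signal in $G$ is at least $2^{(|G|-1)/2}\eta$. Hence
$$M/4-1/2\le\log(P_{\max}/\eta)=(3\alpha+1)m+\alpha\log M+\log(2\beta).$$
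This is false for large $c$, since $M\ge(4c)^\alpha m$. So the profile is a pure Nash equilibrium of value $M$. ∎

The matching upper bound holds even if the players are restricted to uniform powers.

**Theorem 8.** *For every planar network $L$ with $\alpha>2$, both $\mathcal N^q_{\min}(L)$ and $\mathcal N^{q,PC}_{\min}(L)$ are $\Omega(OPT^{q,PC}(L)/F)$, where $F=D/\min\{q,D\}^{1-2/\alpha}$.*

To prove it, we measure a set of links by the space it occupies at all scales. Let $\nu=(P_{\max}/\eta)^{1/\alpha}$ and $\rho_0=(2\beta)^{-1/\alpha}\nu$. A *scale* is one of the numbers $1,2,4,\dots$. For a scale $\rho$, let $n_A(\rho)$ be the number of squares in the grid of side $\rho$ that contain the receiver of a link of $A$ of length at most $\rho$. We show that a feasible set must occupy many squares, and that a blocked set can occupy only a few.

**Lemma 6.** *Let $A$ be feasible under power control, with $d_{j,j}\le\rho_0/2$ and $k_j\le k$ for all $j\in A$. Then $|A|=O(\sum_\rho n_A(\rho))$, where the sum is over the scales $\rho\le\min\{\rho_0,\,2\Delta b^{k/\alpha}\}$.*

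*Proof.* For a point $y$, let $\lambda(y)=\min_{j\in A}(d_{j,j}+d(y,r_j))$, and write $\lambda_j=\lambda(r_j)$. The function $\lambda$ is $1$-Lipschitz, and $1\le\lambda_j\le d_{j,j}$.

*Separating senders from receivers.* We first find $A'\subseteq A$ with $|A'|=\Omega(|A|)$ and
$$d_{v,j}>\lambda_j/2\qquad\text{for all }v,j\in A'. \tag{6}$$
As in a Whitney decomposition, let $W(y)$ be the half-open dyadic square containing $y$ whose side lies in $(\lambda(y)/20,\lambda(y)/10]$. Let $\mathcal W_j=\{W(y):d(y,r_j)\le\lambda_j/2\}$. These squares have sides between $\lambda_j/40$ and $3\lambda_j/20$. They lie within distance $(1/2+3\sqrt2/20)\lambda_j<\lambda_j$ of $r_j$. So $|\mathcal W_j|=O(1)$ and $W(s_j)\notin\mathcal W_j$.

Color every dyadic square red or blue, independently and uniformly. Put $j$ in $A'$ if $W(s_j)$ is red and all squares of $\mathcal W_j$ are blue. Then (6) holds. Each link is kept with probability $\Omega(1)$, so some coloring gives $|A'|=\Omega(|A|)$.

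*Clusters.* Keep the sets $S_j$ and floors $I_j$ defined for $A$. Repeatedly choose as a leader the remaining link $i\in A'$ with the smallest $I_i$, and remove the remaining links of $A'$ that lie in $S_i$. Let $g_i\in[1,k]$ be the number removed, and let $\theta_i=(\beta b^{(g_i-1)/2})^{1/\alpha}\le b^{k/\alpha}$.

By Lemma 1(a), one of the removed links $v$ has $P_{v,i}\ge\theta_i^\alpha I_i$. Since $I_i\ge\eta$, we get $\theta_id_{v,i}\le\nu$. So (6) gives
$$\theta_i\lambda_i\le2\nu. \tag{7}$$
If $i'$ is an earlier leader, then $v\notin S_{i'}$, so $P_{v,i'}<I_{i'}\le I_i$ by Lemma 1(b). Comparing the signals of $v$ at the two receivers gives $d_{v,i'}>\theta_id_{v,i}$. With $\gamma=(1-\beta^{-1/\alpha})/2$, it follows that
$$d(r_i,r_{i'})>(\theta_i-1)d_{v,i}\ge\gamma\,\theta_i\lambda_i. \tag{8}$$

*Counting.* Assign to leader $i$ all scales in the interval $[\lambda_i,\ \min\{2\theta_i\lambda_i,\rho_0\}]$. These scales are in the stated range. The ratio of the endpoints is at least $2$, and by (7) it is $\Omega(\theta_i)$. So $i$ is assigned at least $\max\{1,\log\theta_i-O(1)\}=\Omega(g_i)$ scales.

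Fix a scale $\rho$. By (8), the receivers of the leaders assigned $\rho$ are more than $\gamma\rho/2$ apart. Each has $\lambda_i\le\rho$, so it is within $\rho$ of a square counted by $n_A(\rho)$. There are thus $O(n_A(\rho))$ such leaders. Summing over $\rho$ gives $|A'|=\sum_ig_i=O(\sum_\rho n_A(\rho))$. ∎

**Lemma 7.** *Suppose that $X$ blocks every link of $A$. Let $\mathcal R$ be a set of at most $m$ scales, each at most $\rho_0$, where $m\ge1$. Let $Q=\min\{q,m\}$. Then*
$$\sum_{\rho\in\mathcal R}n_A(\rho)=O\bigl(|X|\,m\,Q^{2/\alpha-1}\bigr).$$

*Proof.* For each $\rho\in\mathcal R$ and each square counted by $n_A(\rho)$, choose in that square the receiver $y$ of a link of $A$ of length at most $\rho$. Then $X$ blocks $(y,\rho)$. We let each such pair pay a total of $\Omega(1)$ to the senders of $X$, and then bound what one sender receives.

*Payments.* Fix $(y,\rho)$. Let $X_0$ consist of the senders of $X$ within distance $\rho$ of $y$. For $u\ge1$, let $X_u$ consist of those at distance in $(2^{u-1}\rho,2^u\rho]$. Put $\mu_u=|X_u|2^{-\alpha u}$.

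The blocking condition for $h=0$, together with $\rho\le\rho_0$, gives $\sum_{v\in X}(\rho/d(s_v,y))^\alpha>1/(2\beta)$. Hence $\sum_u\mu_u\ge\delta$, where $\delta=2^{-\alpha}/(2\beta)$. (If $X_0\neq\emptyset$, then already $\mu_0\ge1$.) Let $u^*$ be the largest index with $\sum_{u\ge u^*}\mu_u\ge\delta$. Then
$$\sum_{t>u}\mu_t<1\qquad\text{for every }u\ge u^*. \tag{9}$$

For each $u\ge u^*$, let $N$ be the number of senders of $X$ within $2^u\rho$ of $y$. Let $M$ be the least power of two that is at least $\max\{N,2^{\alpha u}\}$. The pair pays $1/M$ to each of these $N$ senders, and we label these payments $(y,\rho,u)$. Since $N/M\ge\frac12\min\{1,\mu_u\}$, the pair pays at least $\delta/2$ in total.

*Receipts.* Fix a sender $x$ of $X$ and a power of two $M$, and consider the payments of size $1/M$ to $x$. Each has $2^u\le M^{1/\alpha}$ and $d(x,y)\le2^u\rho$. Given $\rho$ and $u$, there are $O(4^u)$ choices of $y$. So each scale accounts for $O(M^{2/\alpha})$ such payments, and at most $m$ scales occur.

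Let $c_2=1+4^\alpha$. We claim that if $c_2M<q$, then only $O(M)$ scales occur. Among these payments choose $(y',\rho',u')$ with the largest radius $R=2^{u'}\rho'$. Let $H$ consist of the senders of $X$ within $4R$ of $y'$. By (9) for $(y',\rho')$,
$$|H|\le M+2^{\alpha(u'+2)}\le c_2M.$$
Take any of these payments $(y,\rho,u)$. Both $y$ and $y'$ are within $R$ of $x$, so every sender of $X$ outside $H$ is at least half as far from $y$ as from $y'$. Using (9) for $(y',\rho')$ again, we obtain
$$J_{|H|}(y)\le\nu^{-\alpha}+4^\alpha(\rho')^{-\alpha}\le c_2(\rho')^{-\alpha}.$$
Since $|H|<q$ and $X$ blocks $(y,\rho)$, we get $\rho^{-\alpha}<\beta b^{c_2M}c_2(\rho')^{-\alpha}$. Thus
$$2^{-O(M)}\rho'\le\rho\le R\le M^{1/\alpha}\rho',$$
which proves the claim.

Summing over powers of two $M$, and using $\alpha>2$, the sender $x$ receives at most
$$\sum_{M<Q/c_2}O(M^{2/\alpha})+\sum_{M\ge Q/c_2}O(mM^{2/\alpha-1})=O(Q^{2/\alpha}+mQ^{2/\alpha-1}).$$
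This is $O(mQ^{2/\alpha-1})$ because $Q\le m$. ∎

*Proof of Theorem 8.* By Lemma 3, it suffices to show that if $A$ is feasible under power control and $X$ blocks all of $A$, then $|A|=O(F|X|)$. Note that $1+D/q\le2F$. Let $k=2+4\log(P_{\max}(3\Delta)^\alpha)=O(D)$. We bound three classes of links of $A$.

*Links with $d_{j,j}>\rho_0/2$.* Such a link needs power at least $\beta\eta d_{j,j}^\alpha>P_{\max}/2^{\alpha+1}$. By Lemma 5, there are $O((1+D/q)|X|)$ of them.

*Links with $k_j\ge k$.* No signal exceeds $P_{\max}$, so Lemma 1(a) gives $\beta b^{(k_j-1)/2}I_j\le P_{\max}$. By the choice of $k$,
$$\beta b^{k_j/4}I_j\le(3\Delta)^{-\alpha}. \tag{10}$$
All powers are at least $1$, so
$$\frac{\eta}{P_{\max}}+\sum_{v\in A\setminus S_j}d_{v,j}^{-\alpha}\le I_j<(3\Delta)^{-\alpha}.$$
In particular $S_j$ contains every $v\in A$ with $d_{v,j}\le3d_{j,j}$.

Let $K$ be the least even integer greater than $\max\{8,\ 2\cdot3^\alpha,\ 2\max_ik_i/q\}$. By Lemma 1(c), $K=O(1+D/q)$. If $j$ had the property in Lemma 4, then taking $E=S_j$ would give $J_h(r_j)\le I_j$, with $h\le k_j/4$ and $h<q$. By (10), $j$ would not be blocked. So this class has at most $K|X|$ links.

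*The remaining links.* They form a feasible set to which Lemma 6 applies, and the sum in that lemma runs over $O(D)$ scales. By Lemma 7, their number is $O(F|X|)$. ∎

Theorems 7 and 8 prove Theorem 3. They also determine what power control is worth to optimal receivers, a statement that involves no game.

**Corollary 2.** *In the plane with $\alpha>2$, the worst-case ratio $OPT^{\infty,PC}(L)/OPT^\infty(L)$ is $\Theta(D^{2/\alpha})$.*

*Proof.* The upper bound follows from Theorem 8, since $OPT^\infty\ge\mathcal N^\infty_{\min}$. For the lower bound, take the network of Theorem 7 with $q=\infty$. There $OPT^{\infty,PC}\ge m^{1+2/\alpha}$, while Theorem 6 gives $OPT^\infty=O(\mathcal N^{\infty,PC}_{\min})=O(m)$. ∎

## 5 Conclusion

The logarithmic paradox of Dinitz and Parter comes from decoding too few signals at a time. It shrinks in proportion to the group size and becomes constant once groups have size $\log\Delta$. At that point selfish links recover a constant fraction of the uniform-power capacity. Against an optimum with power control, in the plane with $\alpha>2$, joint decoding reduces the worst-case gap from $\Theta(D)$ to $\Theta(D^{2/\alpha})$.

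Several questions remain. Our model assumes that decoded signals are subtracted perfectly, and it would be useful to know what survives when a small residue is left. We have also assumed that all links use the same rate and the same group size. Finally, with optimal receivers the worst-case loss from adding power control lies between $2$ and a constant depending on $\alpha$. What is its exact value?
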